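# The Price of Lies in Convexity Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online convex programming in finite convexity spaces [Gärtner and Missura, 2014] with deterministic learners. Suppose that the optimal mistake bound is $k$ when some static environment is always feasible. How large can it be when each point of that environment may be infeasible $M$ times? We show that, for fixed $M$ and Helly number at most $\mathbf h\ge2$, the worst case is $(\min\{M+1,\mathbf h\}+o(1))\,k$ as $k\to\infty$. Our main result constructs, for all $k\ge 0$ and $M\ge1$, a space of VC-dimension at most $M+1$ whose optimal bound is exactly $(M+1)(k+1)-1$, the cost of restarting from scratch $M$ times. Hence no general bound $O(k)+f$ holds with $f$ depending only on $M$, the Helly and Radon numbers, and the VC-dimension. For boxes, and thereby for bandit multiclass prediction with $2M+3$ labels, we show that a factor $\Omega(M/\log^2M)$ can be necessary for arbitrarily large $k$.

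## 1 Introduction

We determine how much an imperfect environment can cost a deterministic learner in the game of Gärtner and Missura [2014]. In this game the learner repeatedly tries to hit a hidden convex set, and each miss is answered by a convex cut that separates the query from that set. The learner is compared with the best convex set of measure at least $\epsilon$. If no point of this set is infeasible more than $M$ times, we speak of $M$ *lies*. We write $m(M)$ for the optimal mistake bound in that case.

In a finite space $(\mathcal X,\mathcal C,\mu)$ with Helly number $\mathbf h$, their Theorem 3 gives $m(M)=O(\mathbf hM+\mathbf h\ln(\mu(\mathcal X)/\epsilon))$. The first term is unavoidable already on $\mathbf h$ points. The second can be much larger than $m(0)$, because a particular space may admit a faster strategy when there are no lies. This raises the question whether such a speed-up always survives lies:

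$$\text{is }\ m(M)=O\big(m(0)+\mathbf hM\big)\ \text{ in every convexity space?}$$

Additive bounds of this kind hold for binary search [Rivest et al., 1980] and for binary prediction [Cesa-Bianchi et al., 1996]. We show that the answer is negative and find the factor that must stand in front of $m(0)$.

A strategy for $M=0$ can be reused in two ways. In Section 2 we restart it whenever it has been refuted, which costs a factor $M+1$. In Section 3 we maintain a belief over many copies of it, which costs a factor tending to $\mathbf h$ as $m(0)/M\to\infty$. Both are adaptations of known ideas.

Our main result is that, for fixed $M$ and $\mathbf h$, the better of these two factors is optimal. Misra and Gries [1982] showed that $M$ counters suffice to retain every item making up more than a $1/(M+1)$ fraction of a stream. In Section 4 we turn their algorithm into a convexity space of VC-dimension at most $M+1$ in which no deterministic learner saves a single mistake over restarting. In particular, one lie can take the optimal bound from $k$ to $2k+1$ in VC-dimension two. In Section 5 we show that a factor $\Omega(M/\log^2M)$ also occurs for boxes. Section 7 combines the bounds.

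## 2 Mistake Bounds in Finite Convexity Spaces

We use the setting of Gärtner and Missura [2014]. Throughout, domains are finite and learners are deterministic.

**Definition 1.** A *space* consists of a finite set $\mathcal X$, a family $\mathcal C$ of *convex* subsets that contains $\emptyset$ and $\mathcal X$ and is closed under intersection, a measure $\mu$ on $\mathcal X$, and a threshold $0<\epsilon\le\mu(\mathcal X)$. An *environment* is a convex set of measure at least $\epsilon$. A point is *heavy* if its mass is at least $\epsilon$. The space is *atomic* if every environment contains a heavy point.

For example, the counting measure on any nonempty subset of $\mathcal X$, with $\epsilon=1$, gives an atomic space.

**Definition 2.** The *Helly number* $\mathbf h$ is the least integer such that every family of convex sets with empty intersection has at most $\mathbf h$ members whose intersection is already empty. The *Radon number* $\mathbf r$ is the least integer such that every set of $\mathbf r$ points has two disjoint subsets with intersecting convex hulls. The *VC-dimension* $\mathbf v$ is the largest size of a *shattered* set $Y$, meaning that every subset of $Y$ equals $Y\cap C$ for some $C\in\mathcal C$.

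These satisfy $\mathbf h\le\mathbf r-1\le\mathbf v$. The first inequality is due to Levi [1951]. The second holds because a set that is not shattered has a point in the hull of its other points.

Every measure $\nu$ on $\mathcal X$ has a *center*: a point $x$ such that $\nu(\mathcal X\setminus C)\ge\nu(\mathcal X)/\mathbf h$ for all convex $C\not\ni x$. Indeed, any $\mathbf h$ convex sets that violate this inequality have a common point, and so all of them do.

**The game** proceeds as follows. In round $t$ the adversary fixes a feasible set $C_t^*\in\mathcal C$ and the learner queries $x_t\in\mathcal X$. If $x_t\notin C_t^*$, the learner makes a mistake and receives a *cut* $C_t\in\mathcal C$ with $C_t^*\subseteq C_t\not\ni x_t$. Let $m_T$ be the number of mistakes in $T$ rounds, and put

$$M_T(x)=|\{t\le T\mid x\notin C_t^*\}|,\qquad M_T^\epsilon=\min_{C\text{ environment}}\ \max_{x\in C}M_T(x).$$

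In an atomic space, $M_T^\epsilon$ is the minimum of $M_T(x)$ over heavy points $x$, since the hull of $x$ is feasible whenever $x$ is.

**Definition 3.** The *optimal mistake bound* $m(M)$ is the least $m$ for which some learner guarantees $m_T\le m$ whenever $M_T^\epsilon\le M$.

As the learner is deterministic, the adversary may choose $C_t^*$ knowing $x_t$. All learners that we construct change their state only after mistakes.

Let $k=m(0)$ and fix a learner attaining it. A *run* is a sequence $\sigma$ of cuts that this learner can receive in consecutive rounds from the start, and $q(\sigma)$ is its next query. Then

$$\mu\big(\textstyle\bigcap\sigma\big)<\epsilon\quad\text{for every run $\sigma$ of length }k+1. \tag{1}$$

Otherwise, using the cuts as feasible sets would force $k+1$ mistakes without a lie.

**Theorem 1.** *Every space with $m(0)=k$ satisfies $m(M)\le(M+1)(k+1)+3\mathbf hM$. If the space is atomic, then $m(M)\le(M+1)(k+1)-1$.*

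*Proof.* Restart the fixed learner after every $k+1$ mistakes. Suppose that $M+1$ runs are completed, with intersections $V_0,\dots,V_M$. Every point with $M_T(x)\le M$ lies in $U=\bigcup_iV_i$. By (1), $U$ contains no heavy point, which proves the atomic case.

In general, $\mu(U)<(M+1)\epsilon$. Continue as Gärtner and Missura do: start from the belief $\mu|_U$, query a center, and halve the belief outside each cut. Each mistake multiplies the total belief by at most $1-1/(2\mathbf h)$, and the total stays at least $2^{-M}\epsilon$ while $M^\epsilon_T\le M$. This allows at most $2\mathbf h\,(M\ln2+\ln(M+1))\le3\mathbf hM$ further mistakes. ∎

## 3 Beliefs over Runs

In this section we place the belief on runs of the fixed learner. A run whose query is cut off splits into one copy that accepts the cut and one that ignores it, as in the conversion strategies of Cesa-Bianchi et al. [1996] and Auer and Long [1999]. Different points of an environment can be infeasible in different rounds, so a completed run cannot simply be discarded. We convert it into a measure instead.

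Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The **splitting learner** keeps a measure $\lambda$, initially zero, and a list of weighted runs $(\sigma,w)$, initially the empty run with weight $1$. Its belief $\nu$ is $\lambda$ plus a point mass $w$ at $q(\sigma)$ for each listed pair. It queries a center of $\nu$ and processes a cut $C_t$ in three steps:

1. Multiply $\lambda$ by $\beta$ outside $C_t$.
2. Replace each $(\sigma,w)$ with $q(\sigma)\notin C_t$ by $(\sigma,\beta w)$ and $(\sigma C_t,\alpha w)$, where $\sigma C_t$ is $\sigma$ extended by $C_t$.
3. Remove each $(\sigma,w)$ of length $k+1$, and add $(w/\epsilon)\,\mu|_{\bigcap\sigma}$ to $\lambda$.

**Theorem 2.** *In every space with $m(0)=k$, the splitting learner satisfies*

$$m_T\le\mathbf h\,\frac{(k+1)\ln(1/\alpha)+M_T^\epsilon\ln(1/\beta)}{1-\alpha-\beta}.$$

*Proof.* Steps 1 and 2 replace the belief outside $C_t$ by at most $\alpha+\beta$ times its mass. By (1), step 3 does not increase the total. Since the query is a center, after $T$ rounds

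$$\nu(\mathcal X)\le\exp\big(-m_T(1-\alpha-\beta)/\mathbf h\big).$$

For every point $x$, at least one of the following holds after round $t$:

- some listed $(\sigma,w)$ has $x\in\bigcap\sigma$ and $w\ge\alpha^{|\sigma|}\beta^{M_t(x)}$;
- $\lambda(\{x\})\ge\alpha^{k+1}\beta^{M_t(x)}\mu(\{x\})/\epsilon$.

This follows by induction. When the run splits, follow the extended copy if $x\in C_t$ and the other copy otherwise. A factor $\beta$ is then incurred only if $x\notin C_t^*$, and step 3 turns the first alternative into the second.

Now take a best environment. If the first alternative holds for one of its points, then $\nu(\mathcal X)\ge\alpha^{k+1}\beta^{M_T^\epsilon}$. Otherwise, summing the second alternative over its points gives the same inequality. Comparing the two bounds on $\nu(\mathcal X)$ proves the claim. ∎

## 4 Spaces in which Restarting is Optimal

We now show that the atomic bound of Theorem 1 is attained in spaces whose VC-dimension is bounded independently of $k$. The adversary will walk down a tree that records the states of the Misra–Gries algorithm. The counters store nodes of the walk itself, and the nodes still stored at the end are declared to be the lies.

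Fix $k\ge0$ and $M\ge1$, and let $N=(M+1)(k+1)-1$. We write $u\preceq v$ if $u$ is an ancestor of $v$ or equal to it.

**Definition 4.** The *counter tree* is the perfect $(M+1)$-ary tree of depth $N$ with the following labels. Each node $v$ has a *floor* $D_v$ and a set $H_v$ of at most $M$ *held* nodes $p\preceq v$, each with an integer *rank* $\rho_v(p)>D_v$. For $p\notin H_v$ we put $\rho_v(p)=D_v$. The root has floor $0$ and holds nothing. A child $v$ of $w$ inherits the labels of $w$ with one of the following changes.

- For each $p\in H_w$, one child is a *raise* of $p$: the rank of $p$ grows by one.
- If $|H_w|<M$, all other children are *insertions*: $v$ becomes held, with rank $D_w+1$.
- If $|H_w|=M$, the remaining child is a *lift*: $D_v=D_w+1$, and nodes of rank $D_v$ cease to be held.

The *subject* $o(u)$ of a node $u$ is the raised node if $u$ is a raise, and $u$ itself otherwise. The *level* of $u$ is $j(u)=\rho_u(o(u))$.

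We need three facts.

**(F1)** Floors and ranks never decrease along a downward path. A node is held only from its insertion until it is dropped, and never again.

**(F2)** Every floor is at most $k$. Indeed, each kind of child increases $(M+1)D_v+\sum_{p\in H_v}(\rho_v(p)-D_v)$ by one, so this quantity equals the depth of $v$.

**(F3)** If $v\preceq u$, then $\rho_v(v)\le j(u)$. If $v$ is not an insertion, then $\rho_v(v)=D_v\le D_u\le j(u)$. If it is, then $\rho_v(v)=D_v+1$. In that case either $u$ is a later lift and $j(u)=D_u>D_v$, or $u$ is a raise or insertion and $j(u)>D_u\ge D_v$.

**Definition 5.** The *counter space* has a *target* $z_\pi$ for each leaf $\pi$ and a *probe* $y_u$ for each node $u$. The probe $y_u$ is *alive* at $v$ if $u\preceq v$ and $\rho_v(o(u))=j(u)$. The convex sets are the intersections of the sets $K_v$, one for each node $v$, given by

$$\begin{aligned}
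z_\pi\in K_v&\iff v\preceq\pi\ \text{ and }\ v\notin H_\pi,\\
y_u\in K_v&\iff v\preceq u,\ \text{ or }\ \big(y_u\text{ is alive at }v\text{ and }\rho_v(v)\le j(u)\big).
\end{aligned}$$

The measure counts targets, and $\epsilon=1$.

This space is atomic. By (F1), a probe $y_u$ that is alive at $v$ is alive on the whole path from $u$ to $v$. The next lemma shows in particular that $\emptyset$ is convex.

**Lemma 1.** *For every inner node $w$, the sets $K_v$ of its children have empty intersection. Consequently $m(M)\ge N$.*

*Proof.* A target lies in at most one of these $M+1\ge2$ sets, and so does a probe $y_u$ with $u\not\preceq w$. Let $u\preceq w$. If $y_u$ is not alive at $w$, it lies in none of them. If it is alive and $o(u)\in H_w$, it misses the set of the raise of $o(u)$. If it is alive and $o(u)\notin H_w$, then $j(u)=D_w$. Any insertion or lift $v$ among the children has $\rho_v(v)=D_w+1$, and so $y_u\notin K_v$.

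The adversary starts at the root. In each round it moves to a child $v$ with $x_t\notin K_v$ and plays $C_t^*=C_t=K_v$. After $N$ mistakes it reaches a leaf $\pi$, and $M_N(z_\pi)=|H_\pi|\le M$. ∎

**Lemma 2.** *The counter space has $m(0)\le k$.*

*Proof.* Call a target *surviving* if it lies in all cuts received so far. Without lies there is always such a target. The learner queries $y_u$, where the node $u$ satisfies

$$u\preceq\pi\ \text{ and }\ o(u)\notin H_\pi\qquad\text{for every surviving }z_\pi. \tag{2}$$

Initially $u$ is the root, which has level $0$. By (2), (F1) and (F2), we have $j(u)\le\rho_\pi(o(u))=D_\pi\le k$. It therefore suffices to increase the level after each mistake.

The cut is contained in some $K_v\not\ni y_u$. Every $z_\pi$ that still survives has $v\preceq\pi$ and $v\notin H_\pi$. Thus $u$ and $v$ are comparable, and $y_u\notin K_v$ forces $u\prec v$. By Definition 5, some $p\in\{o(u),v\}$ has $\rho_v(p)>j(u)$. For either choice, $p\notin H_\pi$ for all surviving $z_\pi$.

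If $p\in H_v$, let $u'\preceq v$ be the last node with subject $p$. Otherwise $\rho_v(p)=D_v>0$, and we let $u'\preceq v$ be the last lift, whose subject is never held. In both cases $u'$ satisfies (2) and $j(u')=\rho_v(p)>j(u)$. ∎

**Lemma 3.** *The counter space has VC-dimension at most $M+1$.*

*Proof.* We begin with two observations.

*(A) If $v\prec w$ and some point lies in $K_w\setminus K_v$, then $v\in H_w$.* If the point is a target $z_\pi$, then $v\prec w\preceq\pi$ and $v\in H_\pi$, so (F1) applies. If it is a probe $y_u$, then $u\prec v\prec w$, and $y_u$ is alive at $w$ and hence at $v$. Therefore $\rho_w(v)\ge\rho_v(v)>j(u)\ge D_w$, which means that $v\in H_w$.

Define the *type* of a probe $y_u$ alive at $w$ to be $o(u)$ if $o(u)\in H_w$, and *free* otherwise.

*(B) If two probes are alive at $w$ and have the same type, then no $K_v$ with $v$ comparable to $w$ contains exactly one of them.* The ancestors of $w$ with a given subject $p\in H_w$ have distinct levels, so only one probe has type $p$. A free probe $y_u$ has $j(u)=D_w$, and we claim that $y_u\in K_v$ if and only if $\rho_v(v)\le D_w$. For $v\preceq u$ both sides hold, by (F3). For $u\prec v\preceq w$ the claim is the definition. For $v\succ w$ it follows from $D_w\le D_v=\rho_v(o(u))\le\rho_v(v)$. The condition does not involve $u$, which proves (B).

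Let $Y$ be shattered. Each $y\in Y$ has a *witness* $v_y$ with $K_{v_y}\cap Y=Y\setminus\{y\}$, and the witnesses are distinct. If they all lie on one downward path, then by (A) the deepest one holds all the others, and $|Y|\le M+1$.

Otherwise, let $w$ be a node of least depth such that the subtrees of at least two of its children contain witnesses. Every witness is comparable to $w$. Let $Y_1$ consist of the probes in $Y$ that are alive at $w$, and let $Y_0=Y\setminus Y_1$. By (B), the members of $Y_1$ have distinct types.

A point that lies in $K_v\cap K_{v'}$, with $v$ and $v'$ in the subtrees of different children of $w$, must be a probe alive at $w$. Hence, if $y\in Y_0$, exactly two of these subtrees contain witnesses, and $v_y$ is the only witness in one of them. Call the corresponding child $c(y)$. Thus $|Y_0|\le2$ and the children $c(y)$ are distinct. Every member of $Y_1$ lies in $K_{v_y}$ for $y\in Y_0$, and so is alive at $c(y)$. There are three cases.

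- Suppose $|H_w|=M$. The $M+1$ types correspond to the $M+1$ children: a probe of type $p$ is not alive at the raise of $p$, and a free probe is not alive at the lift. The types of the children $c(y)$ therefore do not occur in $Y_1$, and $|Y_1|\le M+1-|Y_0|$.
- Suppose $|H_w|<M$ and $|Y_0|\le1$. There are at most $M$ types, so $|Y_1|\le M$.
- Suppose $|H_w|<M$ and $|Y_0|=2$. Every witness $v$ of a member of $Y_1$ then has $v\preceq w$. By (A), $v$ is held at $v_y$ for $y\in Y_0$, and by (F1) it is held at $w$. So $|Y_1|\le M-1$.

In each case $|Y|\le M+1$. ∎

We can now state the main result.

**Theorem 3.** *For all $k\ge0$ and $M\ge1$ there is a finite atomic space with $\mathbf h\le\mathbf r-1\le\mathbf v\le M+1$ in which*

$$m(0)=k\qquad\text{and}\qquad m(M)=(M+1)(k+1)-1.$$

*Proof.* Lemma 1, Theorem 1 and Lemma 2 give $N\le m(M)\le(M+1)(m(0)+1)-1\le N$, so equality holds throughout. Lemma 3 bounds $\mathbf v$. ∎

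The probes need not have measure zero. Giving them positive masses of total less than $1$ keeps the space atomic with the same heavy points, and so leaves the game unchanged.

## 5 Lies in Boxes

The counter space was built for the purpose. We next consider *box spaces*, in which $\mathcal X$ is a product of finite sets and the convex sets are the products of subsets. If each factor has at most $h$ elements, the Helly number is at most $h$, because an intersection of boxes is empty only if it is empty in one coordinate.

**Theorem 4.** *Let $M\ge1$ and $L\ge h=2M+3$. There is a finite atomic box space, with at most $h$ elements in each factor, in which*

$$m(0)=O(L\log^2h)\qquad\text{and}\qquad m(M)\ge(M+1)L.$$

*The implied constant is absolute.*

*Proof.* Take the perfect binary tree of depth $L$. A *pattern* $F$ is a set of at most $h$ nodes, called *marks*, that contains the root and at most two nodes of each depth. For a node $a$, let $F(a)$ be the deepest mark $u\preceq a$. Let $\mathcal X=\prod_FF$, and identify each leaf $z$ with the point $(F(z))_F$. The measure counts leaves, and $\epsilon=1$.

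A query selects one mark $u$ of each pattern $F$, and the maximal boxes missing it are the sets $\{x\mid x_F\ne u\}$. We may therefore describe a mistake as follows: the adversary shows $F$, the learner picks $u\in F$, and the leaves with $F(z)=u$ are cut off.

*The lower bound.* The adversary keeps nodes $a_0,\dots,a_M$ of depths $d_0\ge\dots\ge d_M$, all initially the root. An index $i$ is *active* if $d_i<L$. We maintain two properties: active nodes of equal depth coincide, and every leaf under an active $a_i$ has been cut off at most $i$ times. The adversary shows the pattern formed by the root and the children of the active nodes.

If the learner picks the root, no leaf under an active node is affected. Otherwise it picks a child $u$ of an active node. Let $i$ be the least index of that node. The affected leaves have now been cut off at most $i+1$ times, which is allowed for all indices above $i$. None of them lies under an active $a_l$ with $l<i$, since the children of $a_l$ are marks deeper than $u$. If $i-1$ is an active index with $d_{i-1}=d_i+1$, replace $a_i$ by $a_{i-1}$. Otherwise replace $a_i$ by the sibling of $u$. The leaves under the new $a_i$ have been cut off at most $i$ times, and both properties are preserved.

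Each round increases $\sum_id_i$ by at most one. The index $M$ is therefore active at the start of each of the first $(M+1)L$ rounds. After these rounds, the leaves under $a_M$ have been cut off at most $M$ times.

*The upper bound.* The learner keeps a set $A$ of pairwise incomparable nodes whose subtrees contain all leaves that have never been cut off. Initially $A$ contains just the root. After picking $F(a)$ for some $a\in A$, the learner may *resolve* $a$, that is, replace it by the topmost marks strictly below it. We bound the number of mistakes until $A$ is empty.

The basic operation is *thinning* an interval $I$ of depths. Suppose that every pattern has at most $b$ marks with depth in $I$, and that $F(a)$ takes at most $g$ values on the members of $A$ with depth in $I$. If there are $n>b$ such members, at least $n-b$ of them have no mark strictly below them with depth in $I$. At least $(n-b)/g$ of these share the value $F(a)$. Picking this value and resolving them creates no member in $I$. After at most $\lceil g\ln n\rceil$ such rounds, at most $b$ members remain in $I$.

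Next we *clear* an interval $I$ of $\Delta$ depths, where $\Delta$ is a power of two. We assume that $A$ has no member shallower than $I$ and at most $2\Delta$ members in $I$, and we remove all members in $I$ within $R(\Delta)$ rounds. For $\Delta=1$ we resolve them one at a time, so $R(1)\le2$. For $\Delta\ge2$ we thin the shallower half of $I$ with $b=\Delta$, clear it recursively, and then do the same with the deeper half.

Both thinning steps can use $g=4\Delta$. Indeed, every member $a$ in $I$ is a descendant of, or equal to, one of the at most $2\Delta$ initial members in $I$. So $F(a)$ is either one of at most $2\Delta$ marks in $I$, or the deepest mark shallower than $I$ on the path to one of these initial members. Each round adds at most $2\Delta$ members in $I$. Hence

$$R(\Delta)\le2R(\Delta/2)+O\big(\Delta\log(\Delta+R(\Delta/2))\big),$$

and induction gives $R(\Delta)=O(\Delta\log^2(2\Delta))$.

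Finally, choose $\Delta$ with $h\le\Delta<2h$ and cover the depths $0,\dots,L$ by $O(L/h)$ consecutive intervals of $\Delta$ depths. Clear them in order, ensuring that $|A|\le h$ before each one. After a clearing, $|A|\le h+hR(\Delta)$. Thinning all remaining depths with $b=g=h$ restores $|A|\le h$ in $O(h\log h)$ rounds. In total, $A$ is empty after $O(L\log^2h)$ mistakes. ∎

Theorem 4 also applies to deterministic multiclass prediction with bandit feedback. Patterns are instances, their marks are labels, leaves are concepts, and a cut announces that the predicted label was wrong. Here $m(0)$ is the bandit Littlestone dimension of Daniely et al. [2015]. By Theorem 1 it tends to infinity with $L$. Thus there are concept classes with $2M+3$ labels and arbitrarily large dimension for which $M$ corrupted rounds multiply the optimal deterministic mistake bound by $\Omega(M/\log^2M)$.

## 6 Related Work

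The game and the strategy of querying centers of a multiplicatively updated belief are taken from Gärtner and Missura [2014]. They bound mistakes in terms of $\ln(\mu(\mathcal X)/\epsilon)$ and do not compare $m(M)$ with $m(0)$. Hanneke et al. [2021] use a Helly-type parameter to turn weighted votes into proper online predictions.

Searching with lies is surveyed by Pelc [2002]. For binary search, a fixed number of lies costs only a lower-order term [Rivest et al., 1980]. Paes Leme et al. [2022] obtain an additive cost for corrupted rounds in contextual search, and Alon et al. [2026] use log-concave beliefs to learn rankings from counterexamples. Multiplicative costs are known in comparison models: finding the maximum of $n$ elements with $M$ lies takes exactly $(M+1)n-1$ comparisons [Ravikumar et al., 1987]. The same value arises in our game on $n$ points with all subsets convex, but there it is explained by the Helly number $n$. Theorem 3 attains it with Helly number at most $M+1$, however large $n=k+1$ is.

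The closest results are the conversion theorems of Cesa-Bianchi et al. [1996] and Auer and Long [1999], which give $O(k+M)$ mistakes for binary prediction. Theorem 2 adapts their method. For bandit feedback with $h$ labels, Filmus et al. [2024] show that the deterministic bound for $n\ge h$ experts is $\Theta(h(\log(n/h)+M+1))$. For classes of Littlestone dimension $d$ they state worst-case bounds $O(h\log h\,(d+M))$ and $\Omega(hd\log h+hM)$. Each of these lower bounds is the sum of a realisable bound and $hM$. Theorem 4 shows that, for an individual class, such a sum can be too small by an unbounded factor. We know of no earlier example of this.

The counters in Definition 4 and the identity behind (F2) are those of Misra and Gries [1982]. For $M=1$ they reduce to the majority vote algorithm of Boyer and Moore [1991]. What we add is their use in a lower bound and the convexity structure built on their states.

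## 7 Conclusion

We asked whether a fast strategy for a convexity space can always be made robust to lies at an additive cost, and showed that it cannot. Combining Theorems 1 to 3 gives the worst case for atomic spaces: exactly when $\min\{k,M\}<h$, asymptotically when $k$ and $M$ are of different orders, and up to a constant factor otherwise.

**Corollary 1.** *Let $h\ge2$ and $k,M\ge1$. Put $n=\max\{k,M\}+1$, $s=\min\{k,M\}+1$ and $\eta=\sqrt{(s/n)\ln(en/s)}\le1$. Let $P$ be the largest value of $m(M)$ over finite atomic spaces with $\mathbf h\le h$ and $m(0)\le k$. Then*

$$P=sn-1\quad\text{if }s\le h,\qquad\quad hn-1\le P\le(1+9\eta)\,hn\quad\text{if }s>h.$$

*The same holds with $\mathbf r\le h+1$ or $\mathbf v\le h$ in place of $\mathbf h\le h$.*

*Proof.* It suffices to prove the lower bounds with $\mathbf v\le h$ and the upper bounds with $\mathbf h\le h$. Let $c=\min\{s,h\}$. If $k\ge M$, Theorem 3 with $c-1\le M$ lies gives $P\ge cn-1$. If $k<M$, take $c$ heavy points with all subsets convex, so that $\mathbf v=c$ and $m(0)=c-1\le k$. An adversary that cuts off only the query forces $c(M+1)-1=cn-1$ mistakes.

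Theorem 1 gives $P\le sn-1$. In Theorem 2, take $(\alpha,\beta)=\big(1/(1+\eta),\ \eta^2/(1+\eta)^2\big)$ if $k\ge M$, and exchange the two values otherwise. Then $1-\alpha-\beta=\eta/(1+\eta)^2$. Moreover $\ln(1+\eta)\le\eta$ and

$$s\ln\frac{(1+\eta)^2}{\eta^2}\le s\ln\frac{4n}{s}\le1.4\,n\eta^2.$$

It follows that

$$m(M)\le hn\,(1+\eta)^2(1+1.4\eta)\le(1+9\eta)\,hn. \tag{3}$$

This proves the last bound. ∎

Inequality (3) uses neither atomicity nor $s>h$. Together with the first bound of Theorem 1 and the lower bounds above, it gives the price of lies over all finite spaces.

**Corollary 2.** *Fix $h\ge2$ and $M\ge1$. With the maximum taken over all finite spaces with $\mathbf h\le h$ and $m(0)\le k$,*

$$\lim_{k\to\infty}\frac{\max m(M)}{k}=\min\{M+1,\,h\}.$$

*The same holds with $\mathbf r\le h+1$ or $\mathbf v\le h$. In particular, there are no constant $c$ and function $f$ such that $m(M)\le c\,m(0)+f(M,\mathbf h,\mathbf r,\mathbf v)$ in all finite spaces.*

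We have not determined the leading constant when $k$ and $M$ are comparable and both at least $h$, or whether the logarithms in Theorem 4 are needed. Our lower bounds do not cover randomised learners whose coin flips are hidden when the feasible set is chosen.
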